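\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{framework}[theorem]{Framework}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\bs}{\mathbf s}
\newcommand{\ba}{\mathbf a}
\newcommand{\bp}{\mathbf p}
\newcommand{\eps}{\varepsilon}
\newcommand{\ho}{\mathbin{\hat\otimes}}
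\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tab}{Tab}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\unsat}{unsat}

\title[The effective dimension of robust mean-field control]{The effective dimension of mean-field control under Wasserstein uncertainty in common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines how large a $Q$-table, how much computation and how many agents are needed in discounted mean-field control when the law of a finite common noise ranges over a Wasserstein ball. The agents interact through bounded population averages, and no convexity is assumed. All three answers are governed by one number $D$, the largest R\'enyi entropy in the ball divided by the discount rate. When $D$ is above an explicit threshold, accuracy $\eps$ is reached with table size and running time $\exp(O(\eps^{-D}))$, and the $N$-agent value is within $O(N^{-1/D})$ of its mean-field limit. The numbers of states, actions and averages enter these $O$-terms only through logarithms. The exponent $D$ is optimal in all three statements, unconditionally for tables and populations, and under the exponential time hypothesis for running time.
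\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Mean-field control (MFC) replaces a large cooperative population by its distribution. A common noise makes this distribution random, so the planner needs a decision rule on a space of distributions. Lauri\`ere, Neufeld and Park \cite{LNP26} gave a tabular $Q$-learning algorithm for the case in which the law of the common noise is known only up to a Wasserstein ball. Their table, like that of \cite{CLT}, is built on a net of the simplex, and its size is exponential in the number of individual states. Carmona and Lauri\`ere \cite{CL} point to this as a curse of dimensionality of the tabular method. The general error bound for the $N$-agent problem \cite{MP23} rests on the same geometry and also deteriorates as the state space grows.

In many models the agents react only to averages, such as an infection rate, a price, or the field generated by a pairwise kernel. These averages do not determine their own future, so they cannot serve as the state of a Bellman equation. We ask whether this structure nevertheless removes the curse, what takes the place of the dimension, and how much robustness costs.

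To state the answer, let $S$, $A$ and $E^0$ be the finite state, action and common noise spaces, and let $\beta\in(0,1)$ be the discount factor. The state--action distribution $\Lambda$ affects rewards and transitions through $k$ averages $\ip\Lambda\phi\in[0,1]^k$. At each step an adversary chooses the law of the next common shock from
\begin{equation}\label{eq:ball}
\cB:=\{p\in\cP(E^0):W_q(p,\widehat p)\le m\}.
\end{equation}
We define the \emph{effective dimension} $D>0$ by
\begin{equation}\label{eq:D}
\max_{p\in\cB}\sum_{e\in E^0}\big(\beta p(e)\big)^{D/(D+1)}=1 .
\end{equation}
It involves neither $S$ nor $A$, and it is nondecreasing in the radius $m$. For the following summary, fix $k$ and suppose that $D$ exceeds the threshold $D_L$ in \eqref{eq:DL}. The threshold equals $2$ when the averages enter only the reward.

First, Theorem~\ref{thm:table} shows that a table with $(|S||A|)^{O(\eps^{-D})}$ entries represents the optimal $Q$-function to accuracy $\eps$. At fixed accuracy this is polynomial in $|S||A|$. Conversely, for each $d<D$ and all sufficiently large $S$, $A$ and $1/\eps$, every quantization scheme needs $\exp(c\min\{|S|,\eps^{-d}\})$ entries. The same holds for every linear architecture chosen before the dynamics are learned.

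Second, Theorem~\ref{thm:time} computes a globally $\eps$-optimal decision by solving $\exp(O(\eps^{-D}))$ linear programs of polynomial size. Under the exponential time hypothesis no algorithm has a smaller exponent. Neither statement needs the threshold.

Third, Theorem~\ref{thm:agents} shows that the worst-case gap between the centralized $N$-agent problem and its mean-field limit, over all finite state and action spaces, is of exact order $N^{-1/D}$. Corollary~\ref{cor:exponents} gives the exponent on both sides of the threshold.

Above the threshold, the upper bounds remain valid up to logarithmic factors when $k$ is polynomial in $|S||A|$, with the factors appearing in the exponent for tables and running time. This covers arbitrary bounded pairwise kernels. The lower bounds already hold when the dynamics have no interaction and the planner minimizes the population variance of a single binary observable.

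For the upper bounds, we freeze the averages on a scenario tree with $O(\eps^{-D})$ nodes that is accurate against all adversaries at once. Duality then writes the value as a max--min of single-agent value functions. For the lower bounds, we let the common noise select coordinates of an error-correcting code. Repeating this compresses the bits held by $n$ groups of agents into one bit, on which the population can agree with certainty only if each group was unanimous. Drawing the random coordinates takes time, and the resulting discount is $n^{-1/D}$, up to an arbitrarily small loss in the exponent.

\subsection{Related literature}
Dynamic programming for discrete-time MFC with common noise is developed in \cite{CLT,MP22}, and its robust version in \cite{LNP25}. The tabular methods of \cite{CLT,GGWX,LNP26} discretize the simplex. The convergence theorem of \cite{LNP26} requires $\beta<1/3$ and a stability condition. Approximation by smaller populations is studied in \cite{BBK}. Replacing the distribution by a few moments goes back to Krusell and Smith \cite{KS}. Makkar et al.\ \cite{Makkar} note that a representation which suffices for rewards and transitions need not suffice for the Bellman equation.

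The closest result on the $N$-agent problem is due to Motte and Pham \cite{MP23}. They obtain the rate $M_N^\gamma$, where $M_N$ is the Wasserstein rate for empirical measures on $S\times A$ and $\gamma$ is a H\"older exponent of the value function. They allow general Wasserstein-Lipschitz interactions, and their bound deteriorates with the dimension of $S\times A$. Lemma~\ref{lem:holder} and the comparison of Bellman equations in Section~\ref{sec:proofagents} follow their arguments. For diffusions in a fixed dimension, see \cite{CDJS,CDJM,Munoz}.

Several tools come from other fields. For a single law $p$, equation \eqref{eq:D} is the formula of Graf and Luschgy \cite{GL} for the quantization dimension of a self-similar measure. Placing a grid on the nonconvex directions and solving a convex program in each cell is a classical device; see Vavasis \cite{Vav}. We also use Maurey's sampling argument \cite{Pisier} and chaining. Our hard models borrow from the sum-check protocol \cite{LFKN} and from hash trees \cite{Merkle}. The table lower bound combines these models with random parity constraints and with the spectral method of Sherstov \cite{She} and Shi and Zhu \cite{SZ}. The running time lower bound uses short probabilistically checkable proofs \cite{BS,Dinur}. To our knowledge, the three characterizations by $D$ are new even for $m=0$.

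\subsection{Outline of the article}
Section~\ref{sec:main} gives the setting and the main theorems, and Section~\ref{sec:examples} contains examples. Section~\ref{sec:LP} reduces the control problem to linear programs and proves the sampling estimate behind the upper bounds. Section~\ref{sec:proofs} constructs the hard models and proves the theorems.

\section{Effective dimension of robust mean-field control}\label{sec:main}

\subsection{Optimal $Q$-function}
We write $\cP(X)$ for the probability measures on a finite set $X$, $\ip\mu f$ for integrals, and $\|\mu-\nu\|:=\frac12\sum_x|\mu(x)-\nu(x)|$. On vectors, $|\cdot|$ is the maximum norm and $|\cdot|_1$ is the $\ell^1$-norm. We set $[n]:=\{1,\dots,n\}$.

Fix $\beta\in(0,1)$, $L\ge0$, a finite subset $E^0$ of a Euclidean space with $|E^0|\ge2$, and the ball \eqref{eq:ball} with $m\ge0$ and $q\ge1$. The ball is a polytope, since it is a projection of a polytope of couplings. We assume that it contains a law with full support. This is automatic for $m>0$. For $m=0$ it means that null points of $\widehat p$ have been discarded.

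Constants $c,C>0$ may change from line to line. They depend only on $(\beta,\cB,L)$ and on the exponent $d$ in the statement at hand. \emph{They never depend on $S$, $A$, $k$, $N$ or $\eps$.}

\begin{definition}\label{dfn:model}
A \emph{model with $k$ averages} consists of nonempty finite sets $S,A$ and maps
\[
\phi:S\times A\to[0,1]^k,\quad r:S\times A\times[0,1]^k\to[-1,1],\quad P:S\times A\times[0,1]^k\times E^0\to\cP(S)
\]
such that, for all arguments,
\[
|r(s,a,z)-r(s,a,z')|\le|z-z'|,\qquad \|P(\cdot|s,a,z,e)-P(\cdot|s,a,z',e)\|\le L|z-z'|.
\]
It is a \emph{consensus model} if $k=1$, $P$ does not depend on $z$, $\phi=\phi(s)\in\{0,1\}$, and $r(s,a,z)=-\frac12(\phi(s)-z)^2$.
\end{definition}

Consensus models are allowed for every $L$ and, after adding unused averages, for every $k$. The upper bounds involve $k$ through
\[
k_*:=\min\{k,\ \log_2(2k)\log_2(2|S||A|)\}.
\]

\begin{remark}
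In the notation of \cite{LNP26}, $P$ is the law of the transition function $\operatorname F$ under the idiosyncratic noise. We assume no regularity in $(s,a,e)$ and no relation between $\beta$ and $L$. An agent may, for example, react to the field $\sum_{s',a'}K(s,a,s',a')\Lambda(s',a')$ of an arbitrary kernel with values in $[0,1]$. Then $k=|S||A|$ and $k_*\le\log_2^2(2|S||A|)$. A general Lipschitz dependence on $\Lambda$ can require exponentially many averages, and for such models we claim no saving.
\end{remark}

Let $\Pi$ be the set of kernels from $S$ to $A$, and set $(\mu\ho\pi)(s,a):=\mu(s)\pi(a|s)$. For $\Lambda\in\cP(S\times A)$, put
\[
\Lambda P_{z,e}:=\sum_{s,a}\Lambda(s,a)P(\cdot|s,a,z,e),\qquad
\overline{\operatorname F}(\Lambda,e):=\Lambda P_{\ip\Lambda\phi,e},\qquad
\overline r(\Lambda):=\ip{\Lambda}{r(\cdot,\ip\Lambda\phi)}.
\]
The optimal $Q$-function and the value function are the unique continuous solution of
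\begin{equation}\label{eq:bellman}
Q^*(\Lambda)=\overline r(\Lambda)+\beta\min_{p\in\cB}\sum_ep(e)\,v^*\big(\overline{\operatorname F}(\Lambda,e)\big),\qquad v^*(\mu)=\max_{\pi\in\Pi}Q^*(\mu\ho\pi).
\end{equation}
Existence and uniqueness follow from Banach's theorem, and both functions are bounded by $1/(1-\beta)$. The map $(\mu,\pi)\mapsto Q^*(\mu\ho\pi)$ is the learning target of \cite{LNP26}.

\subsection{Effective dimension}
The function $t\mapsto\max_{p\in\cB}\sum_e(\beta p(e))^t$ is continuous and strictly decreasing on $(0,1]$. It tends to $|E^0|$ at $0$ and equals $\beta$ at $1$. It therefore equals $1$ at a unique $\alpha\in(0,1)$, and $D=\alpha/(1-\alpha)$ is the solution of \eqref{eq:D}. Taking logarithms gives
\begin{equation}\label{eq:renyi}
D=\frac{\max_{p\in\cB}H_\alpha(p)}{\log(1/\beta)},\qquad\text{where } H_\alpha(p):=\frac1{1-\alpha}\log\sum_ep(e)^\alpha
\end{equation}
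is the R\'enyi entropy of order $\alpha$. A second exponent describes ordinary sampling errors and their amplification by the dynamics:
\begin{equation}\label{eq:DL}
D_L:=2\max\Big\{1,\frac{\log(1+L)}{\log(1/\beta)}\Big\}.
\end{equation}
We call $d$ \emph{admissible} if $d\ge D$ and $d>D_L$. In particular, $D$ itself is admissible when $D>D_L$.

\subsection{Particle table}
Our table is the $Q$-function of a small population.

\begin{framework}\label{frame:particle}
For $\bs\in S^N$ and $\ba\in A^N$, let $\mu_\bs$ and $\Lambda_{\bs,\ba}$ be the empirical measures of $(s_i)_i$ and $(s_i,a_i)_i$. For $e\in E^0$, let $\bs^e$ have independent coordinates with laws $P(\cdot|s_i,a_i,\ip{\Lambda_{\bs,\ba}}\phi,e)$. Let $(Q^N,V^N)$ be the unique solution of
\begin{equation}\label{eq:bellmanN}
Q^N(\bs,\ba)=\overline r(\Lambda_{\bs,\ba})+\beta\min_{p\in\cB}\sum_ep(e)\,\E V^N(\bs^e),\qquad V^N(\bs)=\max_{\ba}Q^N(\bs,\ba).
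\end{equation}
The table $Q^N$ is read at an arbitrary $\Lambda\in\cP(S\times A)$ by averaging over $N$ independent draws:
\begin{equation}\label{eq:readout}
\check Q^N(\Lambda):=\sum_{\bs,\ba}Q^N(\bs,\ba)\prod_{i=1}^N\Lambda(s_i,a_i).
\end{equation}
\end{framework}

Thus $V^N$ is the value of the $N$-agent problem in which the planner sees all states and the adversary sees all states and actions. For $m=0$ this is the problem of \cite{MP23}.

\begin{remark}
The table can be learned from an $N$-agent simulator for every $\beta<1$. Store entries $W(\bs,\ba,e)$ and update them towards
\[
\overline r(\Lambda_{\bs,\ba})+\beta\max_{\ba'}\min_{p\in\cB}\sum_{e'}p(e')W(\bs^e,\ba',e').
\]
This is an unbiased sample of a $\beta$-contraction, so the usual convergence theorem \cite[Theorem~1]{JJS} applies. The limit satisfies $Q^N=\min_{p\in\cB}\sum_ep(e)W(\cdot,\cdot,e)$.
\end{remark}

\begin{definition}\label{dfn:tab}
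$\Tab_k(S,A,\eps)$ is the least dimension of a linear space $\mathcal V$ of real functions on $\cP(S)\times\Pi$ with the following property. For every model on $(S,A)$ with $k$ averages, some element of $\mathcal V$ is uniformly within $\eps$ of $(\mu,\pi)\mapsto Q^*(\mu\ho\pi)$.
\end{definition}

For the quantization-and-projection scheme of \cite{LNP26}, $\mathcal V$ is spanned by the indicators of the cells. The definition also covers interpolation, randomized projections and arbitrary fixed features.

\subsection{Main theorems}
Throughout, $\eps\in(0,1)$. We begin with the size of the table.

\begin{theorem}\label{thm:table}
\begin{itemize}
\item[(i)] Let $d$ be admissible. For every model and every $N\ge1$,
\[
\sup_\Lambda|\check Q^N(\Lambda)-Q^*(\Lambda)|\le C(k_*/N)^{1/d}.
\]
Consequently, $\log\Tab_k(S,A,\eps)\le Ck_*\eps^{-d}\log(|S||A|)$.
\item[(ii)] Let $0<d<D$. Whenever $|S|$, $|A|$ and $1/\eps$ are at least $C$,
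\[
\log\Tab_k(S,A,\eps)\ge c\min\{|S|,\eps^{-d}\}.
\]
This remains true if $\mathcal V$ only has to approximate consensus models.
\end{itemize}
\end{theorem}

The next lower bound applies also to adaptive and nonlinear methods. The exponential time hypothesis (ETH) states that, for some $\delta>0$, no deterministic algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$.

\begin{theorem}\label{thm:time}
\begin{itemize}
\item[(i)] Given a model, $\mu\in\cP(S)$ and $\eps$, one can find $\widehat v\in\mathbb R$ and $\widehat\pi\in\Pi$ with
\[
|\widehat v-v^*(\mu)|\le\eps,\qquad Q^*(\mu\ho\widehat\pi)\ge v^*(\mu)-\eps
\]
by solving at most $\exp(Ck\eps^{-D})$ explicit linear programs. Each has at most $C(|S||A|+k)\eps^{-D}$ variables and constraints. For admissible $d$, $\exp(Ck_*\eps^{-d})$ such programs also suffice.
\item[(ii)] Let $0<d<D$ and assume ETH. There is a finite set $A$ such that no deterministic algorithm approximates $v^*(\mu)$ within $\eps$ in time $I^{O(\eps^{-d})}$ for all consensus models with action set $A$. Here $P$, $\mu$ and $\eps$ are rational and $I$ is the length of the input.
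\end{itemize}
\end{theorem}

The last theorem concerns the mean-field approximation itself.

\begin{theorem}\label{thm:agents}
\begin{itemize}
\item[(i)] Let $d$ be admissible. For every model and every $N\ge1$,
\[
\max_{\bs\in S^N}|V^N(\bs)-v^*(\mu_\bs)|\le C(k_*/N)^{1/d}.
\]
\item[(ii)] For every $N\ge1$ there are a consensus model and $\bs\in S^N$ with
\[
V^N(\bs)-v^*(\mu_\bs)\ge cN^{-1/D}.
\]
For each $0<d<D$, a gap of at least $cN^{-1/d}$ occurs with $|A|\le C$ and $|S|\le CN$.
\end{itemize}
\end{theorem}

Let $\mathcal E_k(N)$ be the supremum of the left-hand side in Theorem~\ref{thm:agents}\,(i) over all models with $k$ averages.

\begin{cor}\label{cor:exponents}
For all $\beta$, $\cB$, $L$ and fixed $k$,
\[
\lim_{N\to\infty}\frac{\log\mathcal E_k(N)}{\log N}=-\frac1{\max\{D,D_L\}}.
\]
If $D>D_L$, then $cN^{-1/D}\le\mathcal E_k(N)\le C(k/N)^{1/D}$. In that case also
\[
\Tab_k(S,A,\eps)=\exp\big(\eps^{-D+o(1)}\big)\quad\text{as }\eps\to0,
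\]
provided that $|S|\ge\eps^{-D}$, $|A|\to\infty$, and $|S|,|A|,k$ are bounded by a fixed power of $1/\eps$.
\end{cor}

\begin{remark}
These are worst-case results, and the constants are large. Two questions remain open. For $D<D_L$, we only locate the table exponent between $D$ and $D_L$. Also, the action sets in the lower bounds grow as $d\uparrow D$, so we do not determine the exponents for a prescribed $|A|$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{The cost of robustness}
The epidemic experiments of \cite{LNP26} use $E^0=\{0.5,0.81,1.8\}$, $\widehat p=(0.1,0.8,0.1)$ and $q=1$. The ball contains the uniform law once $m\ge0.31$, and then $D=\log3/\log(1/\beta)$ by \eqref{eq:renyi}. Solving \eqref{eq:D} for their two discount factors gives the following values of $D$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $m=0$ & $m\ge0.31$\\
\midrule
$\beta=0.5$ & $1.19$ & $1.58$\\
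$\beta=0.9$ & $6.53$ & $10.43$\\
\bottomrule
\end{tabular}
\end{center}
Consider all models with this noise, $k=1$ and $L=0$. For $\beta=0.5$, the worst-case $N$-agent gap is $N^{-1/2+o(1)}$ at every radius. For $\beta=0.9$, accuracy $\eps$ needs about $\eps^{-6.53}$ agents without uncertainty and about $\eps^{-10.43}$ agents for $m\ge0.31$.

\subsection{Epidemics}
A simple contagion shows that $D_L$ cannot be omitted from Corollary~\ref{cor:exponents}.

\begin{lemma}\label{lem:epidemic}
We have $\liminf_{N\to\infty}\log\mathcal E_1(N)/\log N\ge-1/D_L$.
\end{lemma}
\begin{proof}
Take one action and the states $o,c_0,c_1,\mathrm S,\mathrm I$. Let $\phi$ be the indicator of $\{c_1,\mathrm I\}$. The common noise has no effect. From $o$, an agent moves to $c_0$ or $c_1$ with equal probabilities. It moves to $\mathrm I$ with probability $1\wedge L|z-\frac12|$ from $c_0$ and $c_1$, and with probability $1\wedge Lz$ from $\mathrm S$; otherwise it moves to $\mathrm S$. The state $\mathrm I$ is absorbing. The reward is $|z-\frac12|$ at $c_0,c_1$, is $1$ at $\mathrm I$, and is $0$ elsewhere. Then $v^*(\delta_o)=0$.

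Start $N$ agents at $o$ and let $Z_t$ be the empirical mean of $\phi$ at time $t$. Their value satisfies $V^N\ge\beta\E|Z_1-\frac12|\ge cN^{-1/2}$, which settles the case $D_L=2$.

Otherwise $L>0$. Fix $0<L'<L$ and $0<\zeta<1/L$ with $(1-\zeta)L>L'$. The central limit theorem and Chebyshev's inequality give $\PP(Z_2\ge LN^{-1/2}/8)\ge0.6$ for large $N$. If $t\ge2$ and $LN^{-1/2}/8\le Z_t\le\zeta$, the number of new infections is binomial with mean at least $(1-\zeta)LNZ_t$. By Chebyshev's inequality, $Z_{t+1}\ge(1+L')Z_t$ with conditional probability $1-O(N^{-1/2})$. Since $Z_t$ is nondecreasing for $t\ge2$, a union bound gives $\PP(Z_{t_N}\ge\zeta)\ge\frac12$ at a time $t_N=\frac{\log N}{2\log(1+L')}+O(1)$. Hence $V^N\ge\frac\zeta2\beta^{t_N}$. Now let $L'\uparrow L$.
\end{proof}

\section{From mean-field control to linear programs}\label{sec:LP}

\subsection{The scenario tree}
The law that attains \eqref{eq:D} defines a geometry on noise histories which controls every adversary.

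\begin{lemma}\label{lem:rho}
There are $p^*\in\cB$ and $\rho_e\in(0,1)$, $e\in E^0$, such that
\[
\sum_e\rho_e^D=1,\qquad \beta p^*(e)=\rho_e^{D+1},\qquad \sum_e\frac{\beta p(e)}{\rho_e}\le1\quad\text{for all }p\in\cB .
\]
\end{lemma}
\begin{proof}
Let $p^*$ maximize $\sum_ep(e)^\alpha$ over $\cB$. It has full support. Otherwise a step of size $t$ towards a fully supported law would gain order $t^\alpha$ and lose $O(t)$. Put $\rho_e:=(\beta p^*(e))^{1-\alpha}$. The two identities follow from $(1-\alpha)D=\alpha$. The first-order condition at $p^*$ is $\sum_e(p(e)-p^*(e))p^*(e)^{\alpha-1}\le0$ for $p\in\cB$. Multiplying it by $\beta^\alpha$ gives the inequality.
\end{proof}

We use $h$ for finite words over $E^0$, $\varnothing$ for the empty word, and $he$ for concatenation. Set $\rho_\varnothing:=1$, $\rho_{he}:=\rho_h\rho_e$ and $\underline\rho:=\min_e\rho_e$. An \emph{adversary} is a family $\bp=(p_h)_h$ in $\cB$. Its discounted weights are
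\[
w_\varnothing:=1,\qquad w_{he}:=\beta p_h(e)w_h .
\]
For $\delta\in(0,1]$, let $\cC_\delta$ be the set of words $h$ with $\rho_h\le\delta$ whose proper prefixes $h'$ all satisfy $\rho_{h'}>\delta$.

\begin{lemma}\label{lem:tree}
Every $h\in\cC_\delta$ satisfies $\underline\rho\delta<\rho_h\le\delta$. Moreover, for every adversary,
\[
\delta^{-D}\le|\cC_\delta|\le(\underline\rho\delta)^{-D},\qquad |\{h:\rho_h>\delta\}|\le|\cC_\delta|,\qquad \sum_{h:\rho_h\le\delta}w_h\le\frac\delta{1-\beta}.
\]
\end{lemma}
\begin{proof}
The first claim is immediate. The set $\cC_\delta$ consists of the leaves of the finite tree whose inner nodes are the words with $\rho_h>\delta$. Grow this tree from the root, each time replacing one leaf by all its children. Each step adds at least one leaf. By Lemma~\ref{lem:rho}, it preserves the sum of $\rho_h^D$ over the leaves and does not increase the sum of $w_h/\rho_h$. Hence $\sum_{\cC_\delta}\rho_h^D=1$ and $\sum_{\cC_\delta}w_h\le\delta$. Finally, the weights of all words that begin with $h$ sum to $w_h/(1-\beta)$.
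\end{proof}

Define the level $\ell(h):=\lfloor\log_2(1/\rho_h)\rfloor$ and the tree $\T_j:=\{h:\ell(h)\le j\}$. By Lemma~\ref{lem:tree}, for all $j\ge0$ and all adversaries,
\begin{equation}\label{eq:levels}
|\T_j|\le C2^{jD},\qquad\sum_{\ell(h)\ge j}w_h\le C2^{-j}.
\end{equation}

\subsection{Frozen averages}
Fix $\gamma$ and $\omega$ with $D_L/2<1/\gamma<\omega$. When an admissible $d$ is given, we also require $2\omega<d$. Then $\gamma<1$ and $\beta(1+L)^\gamma<1$. Put $K:=3/(1-\beta(1+L)^\gamma)$ and
\[
Q_z(\Lambda):=\ip\Lambda{r(\cdot,z)}+\beta\min_{p\in\cB}\sum_ep(e)\,v^*(\Lambda P_{z,e}),\qquad z\in[0,1]^k .
\]

\begin{lemma}\label{lem:holder}
We have $|v^*(\mu)-v^*(\mu')|\le K\|\mu-\mu'\|^\gamma$ and $|Q^*(\Lambda)-Q_z(\Lambda)|\le K|\ip\Lambda\phi-z|^\gamma$.
\end{lemma}
\begin{proof}
In total variation, the maps $\ip\cdot\phi$, $\overline r$ and $\overline{\operatorname F}(\cdot,e)$ are Lipschitz with constants $1$, $3$ and $1+L$. Also $\|\mu\ho\pi-\mu'\ho\pi\|=\|\mu-\mu'\|$. For $t\in[0,1]$,
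\[
3t+\beta K((1+L)t)^\gamma\le Kt^\gamma .
\]
Hence the Bellman operator preserves the closed set of $\gamma$-H\"older functions with constant $K$, and $v^*$ lies in this set. With $t=|\ip\Lambda\phi-z|$, the second difference is then at most $t+\beta K(Lt)^\gamma\le Kt^\gamma$.
\end{proof}

Fix an integer $J\ge0$. For $0\le j\le J$, define tolerances and penalties by
\[
\theta_j:=2^{-\omega(J-j)},\qquad M_j:=K\theta_j^{\gamma-1},
\]
and write $\theta_h,M_h$ for their values at $j=\ell(h)$. The sequence $M_j\ge1$ is nonincreasing. Since $\gamma\omega>1$,
\begin{equation}\label{eq:geom}
\sum_{j\le i}2^{-j}\theta_j^\gamma\le C2^{-i}\theta_i^\gamma,\qquad 0\le i\le J.
\end{equation}

\begin{definition}\label{dfn:flow}
Let $z=(z_h)_{h\in\T_J}$ be a family in $[0,1]^k$. A \emph{$z$-flow from $\mu$} is a family $(\Lambda_h)_{h\in\T_J}$ in $\cP(S\times A)$ such that $\Lambda_h$ has state marginal $\mu_h$, where $\mu_\varnothing:=\mu$ and $\mu_{he}:=\Lambda_hP_{z_h,e}$. Set
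\[
f_h:=\ip{\Lambda_h}{r(\cdot,z_h)}-M_h|\ip{\Lambda_h}\phi-z_h|,\qquad
G_z(\mu):=\max_{z\text{-flows from }\mu}\ \min_\bp\sum_{h\in\T_J}w_hf_h .
\]
\end{definition}

Let $\cZ$ be the convex hull of $\phi(S\times A)$. By an $\eta$-net of a set we mean a set that comes within distance $\eta$ of each of its points.

\begin{proposition}\label{pro:frozen}
Let $\mu\in\cP(S)$.
\begin{itemize}
\item[(i)] For every $z$, each flow attaining $G_z(\mu)$ satisfies $v^*(\mu)\ge Q^*(\Lambda_\varnothing)\ge G_z(\mu)-C2^{-J}$.
\item[(ii)] For $j\le J$, let $Z_j\subseteq[0,1]^k$ be a $\theta_j$-net of $\cZ$. Then $G_z(\mu)\ge v^*(\mu)-C2^{-J}$ for some $z\in\prod_{h\in\T_J}Z_{\ell(h)}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\partial\T_J$ be the set of children of nodes of $\T_J$ that lie outside $\T_J$. By \eqref{eq:levels} and \eqref{eq:geom}, every adversary satisfies
\begin{equation}\label{eq:err}
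\sum_{h\in\T_J}w_h\theta_h^\gamma+\sum_{h\in\partial\T_J}w_h\le C2^{-J}.
\end{equation}

For (i), note that $Kt^\gamma\le K\theta_h^\gamma+M_ht$ for all $t\ge0$. Let $p_h$ attain the minimum in $Q_{z_h}(\Lambda_h)$. Lemma~\ref{lem:holder} gives
\[
v^*(\mu_h)\ge Q^*(\Lambda_h)\ge f_h-K\theta_h^\gamma+\beta\sum_ep_h(e)v^*(\mu_{he}),\qquad h\in\T_J .
\]
Iterate from the root, bound $|v^*|$ by $1/(1-\beta)$ on $\partial\T_J$, and apply \eqref{eq:err}. This yields $Q^*(\Lambda_\varnothing)\ge\sum_{\T_J}w_hf_h-C2^{-J}\ge G_z(\mu)-C2^{-J}$.

For (ii), we construct $z$ and a flow together, starting at the root. Given $\mu_h$, choose $\Lambda_h$ with marginal $\mu_h$ and $Q^*(\Lambda_h)=v^*(\mu_h)$. Then choose $z_h\in Z_{\ell(h)}$ within $\theta_h$ of $\ip{\Lambda_h}\phi$. This determines each $\mu_{he}$. Since $M_h\theta_h=K\theta_h^\gamma$, Lemma~\ref{lem:holder} gives, for every adversary,
\[
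v^*(\mu_h)\le f_h+2K\theta_h^\gamma+\beta\sum_ep_h(e)v^*(\mu_{he}).
\]
Iterate, apply \eqref{eq:err}, and minimize over $\bp$.
\end{proof}

Let $\Theta:=\cZ\times\{\lambda\in\mathbb R^k:|\lambda|_1\le1\}\times\cB$. Given $(z_h,\lambda_h,p_h)\in\Theta$ for $h\in\T_J$, set $u_h:=0$ outside $\T_J$ and, for $h\in\T_J$,
\begin{equation}\label{eq:single}
u_h(s):=\max_{a\in A}\Big\{r(s,a,z_h)+M_h\lambda_h\cdot(\phi(s,a)-z_h)+\beta\sum_ep_h(e)\ip{P(\cdot|s,a,z_h,e)}{u_{he}}\Big\}.
\end{equation}
This is the Bellman equation of a single agent who faces the prices $M_h\lambda_h$. Let $\cU\subset\mathbb R^S$ be the set of all functions $u_\varnothing$ obtained in this way.

\begin{lemma}\label{lem:dual}
For $z\in\cZ^{\T_J}$ we have $G_z(\mu)=\min_{\lambda,\bp}\ip\mu{u_\varnothing}$. Consequently,
\begin{equation}\label{eq:ipm}
|v^*(\mu)-v^*(\mu')|\le C2^{-J}+\sup_{u\in\cU}|\ip{\mu-\mu'}u| .
\end{equation}
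\end{lemma}
\begin{proof}
Use $-|x|=\min_{|\lambda|_1\le1}\lambda\cdot x$ and put $y_h:=w_h\lambda_h$. The families $(w,y)$ obtained in this way form the set given by
\[
w_\varnothing=1,\qquad (w_{he})_{e}\in\beta w_h\cB,\qquad |y_h|_1\le w_h\qquad(h\in\T_J),
\]
which is compact and convex. So is the set of $z$-flows from $\mu$. The objective
\[
\sum_{h\in\T_J}\ip{\Lambda_h}{w_hr(\cdot,z_h)+M_hy_h\cdot(\phi-z_h)}
\]
is bilinear, so the minimax theorem exchanges the maximum and the minimum. For fixed $(\lambda,\bp)$, backward induction shows that the maximum over flows is $\ip\mu{u_\varnothing}$. Finally, Proposition~\ref{pro:frozen} with $Z_j=\cZ$ gives $|v^*-\sup_zG_z|\le C2^{-J}$, and \eqref{eq:ipm} follows.
\end{proof}

\subsection{Sampling the population}
Let $\widehat\mu$ be the empirical measure of $N$ independent random variables, not necessarily identically distributed. For a finite set $V$ of functions bounded by $B$, Hoeffding's lemma gives the standard maximal inequality
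\begin{equation}\label{eq:maximal}
\E\max_{u\in V}|\ip{\widehat\mu-\E\widehat\mu}u|\le B\sqrt{2\log(2|V|)/N}.
\end{equation}
Put $|\lambda|_\phi:=\max_{s,a}|\lambda\cdot\phi(s,a)|$. We equip $\Theta$ with the pseudometric $\max\{|z-z'|,|\lambda-\lambda'|_\phi,|p-p'|_1\}$, which is bounded by $2$.

\begin{lemma}\label{lem:nets}
For $\eta\in(0,1]$, $\Theta$ contains an $\eta$-net with at most $\exp(Ck_*\eta^{-2})$ points.
\end{lemma}
\begin{proof}
The volume bound gives nets of the three factors with at most $(3/\eta)^k$, $(3/\eta)^k$ and $(3/\eta)^{|E^0|}$ points. This suffices if $k_*=k$.

Otherwise we use Maurey's argument for the first two factors. A point of $\cZ$ is the mean of a random element of $\phi(S\times A)$. By \eqref{eq:maximal}, it is within $\eta$ of some average of $t=\lceil2\log(2k)\eta^{-2}\rceil$ such elements. There are at most $(|S||A|)^t$ of these averages. Likewise, $\lambda$ is the mean of a random signed unit vector. It is therefore within $\eta$, in $|\cdot|_\phi$, of an average of $t'=\lceil2\log(2|S||A|)\eta^{-2}\rceil$ signed unit vectors. There are at most $(2k)^{t'}$ of those.
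\end{proof}

\begin{proposition}\label{pro:sampling}
Let $d$ be admissible. Let $\widehat\mu$ and $\widehat\Lambda$ be empirical measures of $N$ independent random variables with values in $S$ and in $S\times A$, respectively. Then
\[
\E|v^*(\widehat\mu)-v^*(\E\widehat\mu)|\le C(k_*/N)^{1/d},\qquad \E|Q^*(\widehat\Lambda)-Q^*(\E\widehat\Lambda)|\le C(k_*/N)^{1/d}.
\]
\end{proposition}
\begin{proof}
Since $v^*$ is bounded, we may assume $N\ge k_*$. Let $J$ be the largest integer with $k_*2^{Jd}\le N$.

\emph{(Step 1: dependence on the parameters.)} The penalties are nonincreasing along branches, so \eqref{eq:single} gives $\|u_h\|_\infty,\|u_{he}\|_\infty\le2M_h/(1-\beta)$. Let $u,u'$ come from two parameter families whose distance at $h$ is $\eta_h$. Because $z_h\in\cZ$, the term $\lambda_h\cdot(\phi-z_h)$ changes by at most $3\eta_h$. Together with Definition~\ref{dfn:model}, this gives
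\[
\|u_h-u'_h\|_\infty\le CM_h\eta_h+\beta\sum_ep_h(e)\|u_{he}-u'_{he}\|_\infty .
\]
Therefore $\|u_\varnothing-u'_\varnothing\|_\infty\le C\sum_{h\in\T_J}w_hM_h\eta_h$, where $w$ denotes the weights of the first family.

\emph{(Step 2: nets of $\cU$.)} For $0\le i\le J$, define $\cU_i\subseteq\cU$ as follows. At nodes of level $j\le i$, the parameter ranges over a $(\theta_j/\theta_i)$-net from Lemma~\ref{lem:nets}. At deeper nodes it equals one fixed point of $\Theta$. By \eqref{eq:levels}, $D\le d$ and $2\omega<d$,
\[
\log|\cU_i|\le Ck_*\sum_{j\le i}2^{jd}\,2^{2\omega(i-j)}\le Ck_*2^{id}.
\]
By Step 1, \eqref{eq:levels} and \eqref{eq:geom}, each $u\in\cU$ has an approximation $u^{(i)}\in\cU_i$ with
\[
\|u-u^{(i)}\|_\infty\le C\sum_{j\le i}2^{-j}M_j\frac{\theta_j}{\theta_i}+C\sum_{j>i}2^{-j}M_i\le C2^{-i}M_i .
\]

\emph{(Step 3: chaining.)} Write $u=u^{(0)}+\sum_{i=1}^J(u^{(i)}-u^{(i-1)})+(u-u^{(J)})$. For $0\le i\le J$, the term with index $i$ is bounded by $C2^{-i}M_i$ and ranges over at most $\exp(Ck_*2^{id})$ functions. The remainder is bounded by $C2^{-J}$. Our choice of $J$ gives $\sqrt{k_*2^{id}/N}\le2^{-(J-i)d/2}\le\theta_i$. By \eqref{eq:maximal} and \eqref{eq:geom},
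\[
\E\sup_{u\in\cU}|\ip{\widehat\mu-\E\widehat\mu}u|\le C\sum_{i=0}^J2^{-i}M_i\theta_i+C2^{-J}\le C2^{-J}\le C(k_*/N)^{1/d}.
\]
With \eqref{eq:ipm}, this proves the first estimate.

\emph{(Step 4: the $Q$-function.)} Enlarge the state space to the disjoint union of $S$ and $S\times A$. In the new state $(s,a)$, let every action have the same $\phi$, $r$ and $P$ as the action $a$ has in $s$. By \eqref{eq:bellman}, the value function of the enlarged model equals $v^*$ on $\cP(S)$ and $Q^*$ on $\cP(S\times A)$. The number $k_*$ at most doubles. The first estimate for the enlarged model is thus the second estimate for the original one.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

All three lower bounds use one family of consensus models, which we construct first.

Let $b\ge2$ be an integer, $\delta:=(6b)^{-1/D}$ and $\cC:=\cC_\delta$. By Lemma~\ref{lem:tree}, $|\cC|\ge6b$. By Hoeffding's inequality, a Hamming ball of radius $|\cC|/4$ covers at most a fraction $e^{-|\cC|/8}<2^{-b}$ of $\{0,1\}^\cC$. A greedy choice therefore gives a code
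\[
g:\{0,1\}^b\times\cC\to\{0,1\}
\]
such that $g(Y,\cdot)$ and $g(Y',\cdot)$ differ on at least a quarter of $\cC$ whenever $Y\ne Y'$. By Lemma~\ref{lem:tree} again,
\begin{equation}\label{eq:code}
\beta\sum_{h\in\cC}\rho_h^{D+1}\mathbf 1_{\{g(Y,h)\ne g(Y',h)\}}\ge\kappa:=\frac\beta4\,\underline\rho^{\,D+1}(6b)^{-1/D}\qquad\text{for }Y\ne Y'.
\end{equation}

\begin{definition}\label{dfn:gadget}
For $R\ge1$, the consensus model $\mathfrak M_{b,R}$ has the action set $\{0,1\}^b$ and the following states and transitions.
\begin{itemize}
\item[(i)] A \emph{ready state} $(x,y)$ consists of an address $x\in[b]^j$, $0\le j\le R$, and a bit $y$. If $j\ge1$, write $x=(i,x')$ with $i\in[b]$. The action $a$ leads to the waiting state $(x',Y,\varnothing)$, where $Y$ is $a$ with its $i$th entry replaced by $y$.
\item[(ii)] A \emph{waiting state} $(x',Y,h)$ consists of an address of length less than $R$, a string $Y\in\{0,1\}^b$, and a word with $\rho_h>\delta$. Actions have no effect. The common shock $e$ leads to the ready state $(x',g(Y,he))$ if $he\in\cC$, and to $(x',Y,he)$ otherwise.
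\item[(iii)] A ready state with empty address has $\phi=y$ and leads to an absorbing state. At all other states $\phi=0$.
\end{itemize}
\end{definition}

In each round, an agent thus announces the bits of the $b$ addresses in its block and cannot misreport its own. The common noise then compresses the announcement to one bit. The timing depends only on the common noise, so agents that start with addresses of equal length stay synchronized. Their only nonzero reward is minus half the variance of the final bit.

\begin{lemma}\label{lem:gadget}
Let $\nu$ be the law of a random ready state $(x,y)$ with $x\in[b]^j$.
\begin{itemize}
\item[(i)] If $y$ is a function of $x$, then a deterministic strategy earns zero reward along every noise path, and $v^*(\nu)=0$.
\item[(ii)] In general, $v^*(\nu)\le-\frac12\kappa^j\,\E\Var(y|x)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), let $y=f(x)$ with $f:[b]^j\to\{0,1\}$. An agent at the address $(i,x')$ plays $(f(1,x'),\dots,f(b,x'))$. Then $Y$ is a function of $x'$. For every realized word $h\in\cC$, the new bit $g(Y,h)$ is a function of the new address. Repeating this, all agents reach the empty address with the same bit. Since $r\le0$, the strategy is optimal.

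We prove (ii) by induction on $j$. For $j=0$ it is an equality. Let $j\ge1$ and $\pi\in\Pi$, and let $Y$ be the resulting random announcement. Let $\nu_h$ be the law of $(x',g(Y,h))$. No reward is paid during the round. At each waiting step, bound the minimum in \eqref{eq:bellman} by its value at $p^*$. Since $\beta p^*(e)=\rho_e^{D+1}$, the induction hypothesis gives
\[
Q^*(\nu\ho\pi)\le\beta\sum_{h\in\cC}\rho_h^{D+1}v^*(\nu_h)\le-\frac{\kappa^{j-1}}2\,\beta\sum_{h\in\cC}\rho_h^{D+1}\,\E\Var\big(g(Y,h)\,|\,x'\big).
\]
Let $(y',Y')$ be a conditionally independent copy of $(y,Y)$ given $x$. As $x'$ is a function of $x$,
\[
\E\Var\big(g(Y,h)\,|\,x'\big)\ge\E\Var\big(g(Y,h)\,|\,x\big)=\tfrac12\PP\big(g(Y,h)\ne g(Y',h)\big).
\]
Moreover $Y_i=y$ and $Y'_i=y'$, so $y\ne y'$ implies $Y\ne Y'$. By \eqref{eq:code},
\[
\beta\sum_{h\in\cC}\rho_h^{D+1}\,\E\Var\big(g(Y,h)\,|\,x'\big)\ge\frac\kappa2\PP(y\ne y')=\kappa\,\E\Var(y|x).
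\]
Maximizing over $\pi$ completes the induction.
\end{proof}

Given $0<d<D$, formula \eqref{eq:code} allows us to fix $b\ge4$ so large that $\kappa\ge b^{-1/d}$. For $n\ge2$, take $R:=\lceil\log_bn\rceil$, so that $n\le b^R\le bn$. We identify $[n]$ with a set of addresses of length $R$. The model $\mathfrak M_{b,R}$ then satisfies
\begin{equation}\label{eq:size}
|A|=2^b\le C,\qquad |S|\le Cn,\qquad \kappa^R\ge cn^{-1/d}.
\end{equation}

We regard the addresses in $[n]$ as Boolean variables. A \emph{constraint} consists of one to four variables and a nonempty set of allowed assignments to them. Given a list of constraints, we add to the model one \emph{constraint state} for each, with $\phi=0$. In such a state the action selects an allowed assignment, through a fixed surjection from $A$. The agent then moves to the ready state $(x,y)$, where $x$ is a uniformly random variable of the constraint and $y$ is its selected value. For a law $\mu$ on constraint states, let $\unsat(\mu)$ be the least $\mu$-mass of violated constraints over all assignments $f:[n]\to\{0,1\}$.

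\begin{lemma}\label{lem:csp}
If $\unsat(\mu)=0$, then $v^*(\mu)=0$. In general, $v^*(\mu)\le-c_0n^{-1/d}\unsat(\mu)$, where $c_0>0$ depends only on $(\beta,\cB,d)$.
\end{lemma}
\begin{proof}
If $\unsat(\mu)=0$, let all agents follow one satisfying assignment and apply Lemma~\ref{lem:gadget}\,(i).

In general, fix $\pi$ and let $(x,y)$ be the state after one step. Let $f(x)$ be a most likely value of $y$ given $x$. An allowed assignment of a constraint violated by $f$ differs from $f$ in at least one of at most four variables. Hence
\[
\E\Var(y|x)\ge\tfrac12\PP(y\ne f(x))\ge\tfrac18\unsat(\mu).
\]
Lemma~\ref{lem:gadget}\,(ii) gives $Q^*(\mu\ho\pi)\le-\beta\kappa^R\unsat(\mu)/16$. Now use \eqref{eq:size}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agents}}\label{sec:proofagents}

\begin{proof}[Proof of (i)]
Let $\eta$ be the bound in Proposition~\ref{pro:sampling}, and set $\Delta:=\max_\bs|V^N(\bs)-v^*(\mu_\bs)|$. The empirical measure of $\bs^e$ has mean $\overline{\operatorname F}(\Lambda_{\bs,\ba},e)$. Comparing \eqref{eq:bellman} with \eqref{eq:bellmanN} therefore gives
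\begin{equation}\label{eq:compare}
|Q^N(\bs,\ba)-Q^*(\Lambda_{\bs,\ba})|\le\beta(\Delta+\eta).
\end{equation}
Let $\pi$ be optimal at $\mu_\bs$, and draw the actions $a_i\sim\pi(\cdot|s_i)$ independently. Then $\E\Lambda_{\bs,\ba}=\mu_\bs\ho\pi$, so Proposition~\ref{pro:sampling} yields
\[
v^*(\mu_\bs)-\eta\le\max_\ba Q^*(\Lambda_{\bs,\ba})\le v^*(\mu_\bs).
\]
Hence $\Delta\le\beta(\Delta+\eta)+\eta$, which gives $\Delta\le2\eta/(1-\beta)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Suppose $b^R\ge N$, and choose distinct addresses $x_1,\dots,x_N\in[b]^R$. Add to $\mathfrak M_{b,R}$ states $o_1,\dots,o_N$ with $\phi=0$. From $o_i$, an agent moves to $(x_i,y)$, where $y$ is a fair coin. Take $\bs=(o_1,\dots,o_N)$.

After one step the $N$ agents have distinct addresses, so their bits are a function of their addresses. The planner observes this function and uses the deterministic strategy of Lemma~\ref{lem:gadget}\,(i). Thus $V^N(\bs)=0$. In the mean-field problem, each address carries both bits with equal mass. Lemma~\ref{lem:gadget}\,(ii) gives $v^*(\mu_\bs)\le-\beta\kappa^R/8$.

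The choice $R=1$, $b=2N$ gives the gap $cN^{-1/D}$, by \eqref{eq:code}. The choice \eqref{eq:size} with $n=2N$ gives the second statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:table}}

\begin{proof}[Proof of (i)]
Let $(s_i,a_i)_{i\le N}$ be independent with law $\Lambda$. Then $\check Q^N(\Lambda)=\E Q^N(\bs,\ba)$. By \eqref{eq:compare} and Proposition~\ref{pro:sampling}, this is within $\beta(\Delta+\eta)+\eta\le C(k_*/N)^{1/d}$ of $Q^*(\Lambda)$. The $(|S||A|)^N$ products in \eqref{eq:readout} do not depend on the model. Taking $N=\lceil Ck_*\eps^{-d}\rceil$ gives the bound on $\Tab_k$.
\end{proof}

\begin{proof}[Proof of (ii)]
We construct models and populations whose matrix of values cannot be approximated by a matrix of small rank. Let $n\ge700$, and choose $b,R$ as in \eqref{eq:size}.

\emph{(Step 1: parity constraints.)} Choose $\xi_1,\dots,\xi_{8n}\in\mathbb F_2^n$ independently, each as the sum of four independent uniformly chosen unit vectors. A given set of $j$ of them sums to zero only if its $4j$ unit vectors can be matched in equal pairs. This has probability at most $(4j/n)^{2j}$. Now
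\[
\sum_{1\le j\le n/700}\binom{8n}j\Big(\frac{4j}n\Big)^{2j}\le\sum_{1\le j\le n/700}\Big(\frac{128ej}n\Big)^j<1 .
\]
We can therefore fix the vectors so that every nonempty member of
\[
\mathcal D:=\Big\{T\subseteq[8n]:\sum_{i\in T}\xi_i=0\Big\}
\]
has more than $n/700$ elements. In particular, each $\xi_i$ has between one and four nonzero entries.

For $(i,t)\in[8n]\times\mathbb F_2$, introduce a constraint state $(i,t)$ for the equation $\xi_i\cdot f=t$. For $y\in\mathbb F_2^{8n}$, let $\mu^y$ be uniform on the states $(i,y_i)$, and put $F(y):=v^*(\mu^y)$.

\emph{(Step 2: a test function.)} Define
\[
\psi(y):=\sum_{T\in\mathcal D,\,T\ne\emptyset}(-1)^{\sum_{i\in T}y_i}=|\mathcal D|\,\mathbf 1_{\{\unsat(\mu^y)=0\}}-1 .
\]
The identity holds because the linear system is solvable exactly when $y$ is orthogonal to the subspace $\mathcal D$. Let $y$ be uniform. Then $\E\psi=0$, and hence $\E|\psi|\le2$.

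A fixed assignment violates at most $2n$ of the $8n$ equations with probability at most $e^{-n}$. So $\PP(\unsat(\mu^y)\le\frac14)\le(2/e)^n\le\frac12$. By Lemma~\ref{lem:csp}, $F$ vanishes on solvable systems and
\begin{equation}\label{eq:corr}
\E[\psi F]=-\E F\ge\tfrac18c_0n^{-1/d}.
\end{equation}

\emph{(Step 3: models and populations.)} Put $l:=12600$. Add \emph{entry states} $(i,t,t')\in[8n]\times\mathbb F_2^l\times\mathbb F_2$ with $\phi=0$. For $\sigma\in(\mathbb F_2^l)^{8n}$, consider the model in which $(i,t,t')$ leads to the constraint state $(i,\sigma_i\cdot t+t')$, whatever the action and the noise. Denote its optimal $Q$-function by $Q^*_\sigma$. These consensus models share one state space, of size at most $C_1n$ for a constant $C_1$.

For $\tau=(t_i,t_i')_{i\in[8n]}$, let $\mu_\tau$ be uniform on the states $(i,t_i,t'_i)$. Set $y(\sigma,\tau)_i:=\sigma_i\cdot t_i+t_i'$. For every $\pi$,
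\begin{equation}\label{eq:matrix}
Q^*_\sigma(\mu_\tau\ho\pi)=\beta F(y(\sigma,\tau)).
\end{equation}

Let $\sigma$ and $\tau$ be independent and uniform, so that $y=y(\sigma,\tau)$ is uniform. Fix $T\subseteq[8n]$. The signs $(-1)^{\sum_{i\in T}\sigma_i\cdot t_i}$, indexed by $(\sigma_i)_{i\in T}$ and $(t_i)_{i\in T}$, form a Hadamard matrix of order $2^{l|T|}$. Its operator norm is $2^{l|T|/2}$. Condition on the remaining coordinates and then apply the Cauchy--Schwarz inequality. For all real functions $U$ and $V$, this gives
\[
\big|\E\big[(-1)^{\sum_{i\in T}y_i}U(\sigma)V(\tau)\big]\big|\le2^{-l|T|/2}\|U\|_2\|V\|_2,
\]
where the norms refer to the uniform laws. For nonempty $T\in\mathcal D$ we have $l|T|/2\ge9n$, and $|\mathcal D|\le2^{8n}$. Hence
\begin{equation}\label{eq:spectral}
\big|\E[\psi(y)U(\sigma)V(\tau)]\big|\le2^{-n}\|U\|_2\|V\|_2 .
\end{equation}

\emph{(Step 4: the rank bound.)} Let $\eps\le\beta c_0n^{-1/d}/32$. Suppose that $\mathcal V$ contains an $\eps$-approximation $\widetilde Q_\sigma$ for every $\sigma$. Fix $\pi$ and set $H(\sigma,\tau):=\widetilde Q_\sigma(\mu_\tau,\pi)$, so that $|H|\le C$. We can write
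\[
H(\sigma,\tau)=\sum_{j=1}^{n'}U_j(\sigma)V_j(\tau),\qquad n'\le\dim\mathcal V,
\]
with orthonormal $V_j$. Then $\sum_j\|U_j\|_2^2=\E H^2\le C$. By \eqref{eq:corr}, \eqref{eq:matrix} and \eqref{eq:spectral},
\[
\frac{\beta c_0}{16}n^{-1/d}\le\beta\E[\psi F]-2\eps\le\E[\psi(y)H]\le C2^{-n}\sqrt{\dim\mathcal V}.
\]
Thus $\dim\mathcal V\ge2^n$ once $n\ge C$.

Finally, take $n=\lfloor\min\{|S|/C_1,(\beta c_0/(32\eps))^d\}\rfloor$. We realize the models on the given sets $S$ and $A$ by adding unused absorbing states and duplicate actions. This does not affect \eqref{eq:matrix}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}

\begin{proof}[Proof of (i)]
The adversary chooses $p_h$ separately at each node, so the minimum in Definition~\ref{dfn:flow} can be computed by backward induction. Hence $G_z(\mu)$ is the value of the following linear program. Maximize $y_\varnothing$ over $z$-flows from $\mu$ and real numbers $(t_h,y_h)_{h\in\T_J}$, subject to $t_h\ge|\ip{\Lambda_h}\phi-z_h|$ and
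\[
y_h\le\ip{\Lambda_h}{r(\cdot,z_h)}-M_ht_h+\beta\sum_ep(e)y_{he}\quad\text{for every vertex $p$ of $\cB$},
\]
where $y_h:=0$ outside $\T_J$. By \eqref{eq:levels}, it has at most $C(|S||A|+k)2^{JD}$ variables and constraints.

Solve this program for every $z\in Z:=\prod_{h\in\T_J}Z_{\ell(h)}$. Let $\widehat v$ be the largest value, and define $\widehat\pi$ by $\Lambda_\varnothing=\mu\ho\widehat\pi$ for a flow attaining it. By Proposition~\ref{pro:frozen}, both errors are at most $C2^{-J}$. This is at most $\eps$ for some $J$ with $2^J\le C/\eps$.

It remains to count the programs. If $Z_j$ is a cubic grid with $\lceil1/\theta_j\rceil^k$ points, then
\[
\log|Z|\le Ck\sum_{j\le J}2^{jD}(J-j+1)\le Ck2^{JD}.
\]
This proves the first count, and also the second when $k_*=k$. If $k_*<k$ and $d$ is admissible, let $Z_j$ be the set of averages from the proof of Lemma~\ref{lem:nets}. Then
\[
\log|Z|\le Ck_*\sum_{j\le J}2^{jd}\,2^{2\omega(J-j)}\le Ck_*2^{Jd}.\qedhere
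\]
\end{proof}

\begin{proof}[Proof of (ii)]
We use two published results.
\begin{itemize}
\item[(a)] Under ETH, satisfiability of 3-CNF formulas with $t$ clauses cannot be decided in time $2^{o(t)}$ \cite{IPZ}.
\item[(b)] There are $\zeta>0$ and a polynomial-time map from 3-CNF formulas with $t$ clauses to 3-CNF formulas with at most $n=t(\log t)^{O(1)}$ variables and clauses, with the following properties. The image of a satisfiable formula is satisfiable. In the image of an unsatisfiable formula, every assignment violates at least a fraction $\zeta$ of the clauses \cite{BS,Dinur}.
\end{itemize}

Fix $d'\in(d,D)$, and choose $b$ as in \eqref{eq:size} with $d'$ in place of $d$. The sets $A$ and $\cC$ and the code $g$ are then fixed finite objects. Given a formula with $t$ clauses, apply (b), introduce a constraint state for each resulting clause, and let $\mu$ be uniform on these states. This is a rational consensus model with $O(n)$ states, and it is constructed in polynomial time.

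By Lemma~\ref{lem:csp}, $v^*(\mu)=0$ if the formula is satisfiable, and $v^*(\mu)\le-c_0\zeta n^{-1/d'}$ otherwise. An approximation within a suitable rational $\eps$ of order $n^{-1/d'}$ therefore decides satisfiability. The excluded algorithm would find it in time
\[
I^{O(\eps^{-d})}=\exp\big(O(n^{d/d'}\log n)\big)=2^{o(t)},
\]
which contradicts (a).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exponents}}
\begin{proof}
Every $d>\max\{D,D_L\}$ is admissible, and $k_*\le k$. So Theorem~\ref{thm:agents}\,(i) bounds the upper limit by $-1/\max\{D,D_L\}$. Theorem~\ref{thm:agents}\,(ii) and Lemma~\ref{lem:epidemic} give the matching lower limit.

If $D>D_L$, we may take $d=D$ in the upper bounds. This gives the two-sided estimate for $\mathcal E_k(N)$. Under the stated size conditions, Theorem~\ref{thm:table}\,(i) gives $\log\Tab_k=O(\eps^{-D}\log^3(1/\eps))$. For each $d<D$, Theorem~\ref{thm:table}\,(ii) gives $\log\Tab_k\ge c\eps^{-d}$ for small $\eps$. Letting $d\uparrow D$ completes the proof.
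\end{proof}

\begin{thebibliography}{99}

\bibitem{BBK} E.~Bayraktar, N.~B\"auerle, and A.~D. Kara. Finite approximations for mean field type multi-agent control and their near optimality. arXiv:2211.09633.

\bibitem{BS} E.~Ben-Sasson and M.~Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.}, 38(2):551--607, 2008.

\bibitem{CDJS} P.~Cardaliaguet, S.~Daudin, J.~Jackson, and P.~E. Souganidis. An algebraic convergence rate for the optimal control of McKean--Vlasov dynamics. arXiv:2203.14554.

\bibitem{CL} R.~Carmona and M.~Lauri\`ere. Mean field reinforcement learning: theory and algorithms for mean field control. arXiv:2607.01525.

\bibitem{CLT} R.~Carmona, M.~Lauri\`ere, and Z.~Tan. Model-free mean-field reinforcement learning: mean-field MDP and mean-field Q-learning. \emph{Ann. Appl. Probab.}, 33(6B):5334--5381, 2023.

\bibitem{CDJM} A.~Cecchin, S.~Daudin, J.~Jackson, and M.~Martini. Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise. arXiv:2409.14053.

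\bibitem{Dinur} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3):Art.~12, 2007.

\bibitem{GL} S.~Graf and H.~Luschgy. The quantization dimension of self-similar probabilities. \emph{Math. Nachr.}, 241:103--109, 2002.

\bibitem{GGWX} H.~Gu, X.~Guo, X.~Wei, and R.~Xu. Mean-field controls with Q-learning for cooperative MARL: convergence and complexity analysis. \emph{SIAM J. Math. Data Sci.}, 3(4):1168--1196, 2021.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63(4):512--530, 2001.

\bibitem{JJS} T.~Jaakkola, M.~I. Jordan, and S.~P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. \emph{Neural Comput.}, 6(6):1185--1201, 1994.

\bibitem{KS} P.~Krusell and A.~A. Smith, Jr. Income and wealth heterogeneity in the macroeconomy. \emph{J. Polit. Econ.}, 106(5):867--896, 1998.

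\bibitem{LNP25} M.~Lauri\`ere, A.~Neufeld, and K.~Park. Robust mean-field control under common noise uncertainty. arXiv:2511.04515.

\bibitem{LNP26} M.~Lauri\`ere, A.~Neufeld, and K.~Park. Robust $Q$-learning for mean-field control under Wasserstein uncertainty in common noise. arXiv:2606.20356.

\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 39(4):859--868, 1992.

\bibitem{Makkar} A.~Makkar, B.~Unger, J.~Kwon, M.~Lauri\`ere, E.~Vinitsky, and Y.~Efroni. Towards scaling reinforcement learning to massive populations: learning mean-field representations. arXiv:2609.02928.

\bibitem{Merkle} R.~C. Merkle. A digital signature based on a conventional encryption function. In \emph{CRYPTO '87}, pages 369--378. Springer, 1988.

\bibitem{MP22} M.~Motte and H.~Pham. Mean-field Markov decision processes with common noise and open-loop controls. \emph{Ann. Appl. Probab.}, 32(2):1421--1458, 2022.

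\bibitem{MP23} M.~Motte and H.~Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. \emph{Electron. J. Probab.}, 28, 2023. arXiv:2207.12738.

\bibitem{Munoz} S.~Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, expos\'e~5, 1980--1981.

\bibitem{She} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40(6):1969--2000, 2011.

\bibitem{SZ} Y.~Shi and Y.~Zhu. Quantum communication complexity of block-composed functions. \emph{Quantum Inf. Comput.}, 9(5--6):444--460, 2009.

\bibitem{Vav} S.~A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.}, 57:279--311, 1992.

\end{thebibliography}

\end{document}
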